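\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Step}[2]{\medskip\noindent\textbf{Step #1} (#2).}

\title{Pathwise Constant Payoff in Finite Zero-Sum Stochastic Games:\\ Martingale Obstructions and the Exponent $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

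\begin{document}
\maketitle

\begin{abstract}
In a long finite zero-sum stochastic game, some approximately optimal Markov strategies keep the expected average payoff nearly constant over time. We determine how far this extends to the realized payoff. Up to any prescribed accuracy, every martingale with values in the payoff range is the limit payoff process of some finite game, both under all asymptotically optimal Markov profiles and under all profiles whose optimality error in the $n$-stage game is $o(n^{-1/2})$. Neither the class of martingales nor the exponent can be improved. In every finite game, the adapted profiles of Ragel and Ziliotto produce only martingales in the limit, and some history-dependent strategies with error $n^{-1/2}\ln^2 n$ make the realized average payoff asymptotically constant over time.
\end{abstract}

\section*{Introduction}

In a zero-sum stochastic game \cite{SH53}, two opponents repeatedly choose actions, which determine a stage payoff $g_m$ and the law of the next state. Both observe the states and the past actions. We consider games with finitely many states and actions. In the \textit{$n$-stage game}, Player 1 maximizes and Player 2 minimizes the expectation of $\frac1n\sum_{m=1}^n g_m$. Bewley and Kohlberg \cite{BK76} proved that its value $v_n$ has a limit $v^*$.

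Sorin, Venel and Vigeral \cite{SVV10} asked whether good strategies collect the value at a steady pace, so that the expected average payoff over the first $tn$ stages is close to $v^*$ for every $t\in(0,1)$. This is the \textit{constant payoff property}. It was obtained for absorbing games in \cite{SV20,OB20}, and for all finite discounted games in \cite{COZ}. In the $n$-stage game, it holds for the history-dependent strategies of Mertens and Neyman \cite{MN81}. Ragel and Ziliotto \cite{RZ24} showed that Markov strategies are enough. They use \textit{adapted profiles}, which play optimally in a discounted game and update the discount factor after each block of stages. All these profiles are asymptotically optimal, and the property holds for a suitable block length.

These results concern expectations, and leave open whether a given play yields about the same payoff in its two halves. We call this stronger requirement the \textit{pathwise constant payoff property}. The strategies of \cite{MN81} meet it. The usual optimal strategies of the $n$-stage Big Match \cite{BF68} do not, since absorption then takes place at a uniformly distributed time (see \cite[Section 5.1]{SVV10}). One may still hope that the fluctuations have a special form, or that they can be removed at a very small cost in optimality.

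This paper answers both questions. Given a martingale with values in the payoff range, we build a finite game whose realized payoff follows that martingale, to any prescribed accuracy, under \textit{every} asymptotically optimal Markov profile. The same game forces the same behavior on arbitrary strategies whose error is $o(n^{-1/2})$. Two further results show that this is the end of the road. First, in any finite game, every adapted profile yields martingale limits, so the martingale property is all that can be guaranteed for Markov play. As a by-product, the tuning of the block length in \cite{RZ24} is unnecessary. Second, in any finite game, an error of $n^{-1/2}\ln^2 n$ is enough for the pathwise property. Thus the exponent $1/2$ works for all finite games, although the expansion of $v_n$ involves fractional powers of $n$ that depend on the game \cite{BK76b}.

The closest earlier results describe the play under optimal or specially chosen strategies. In \cite{COZ}, the limit value of the current state is shown to be asymptotically a martingale under discounted optimal play. In \cite{OB20}, the state converges, for a class of games and particular strategies, to a Markov chain run at speed $1/(1-t)$. Our examples are assembled from Big Matches and force chains of this type. The lower bound for general strategies rests on the fact that a bounded martingale has expected variation $O(\sqrt n)$ over $n$ steps, familiar from games with incomplete information \cite{MZ77}. The upper bound combines a prescribed play with a statistical test, as is customary for equilibria of non-zero-sum games (see \cite{VT89}).

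Section \ref{sec:model} gives the model and the statements. Sections \ref{sec:mart} and \ref{sec:lower} prove Theorems \ref{thm:mart} and \ref{thm:lower}. Section \ref{sec:prelim} prepares the proof of Theorem \ref{thm:upper}, which occupies Section \ref{sec:upper}. Section \ref{sec:persp} lists open questions.

\section{Model and Main Results}\label{sec:model}

\subsection{Stochastic Games}

\paragraph{Model}
A \textit{finite game} consists of finite sets $\Omega$, $I$, $J$ of states and actions, a payoff $g:\Omega\times I\times J\to[0,1]$ and a transition $q:\Omega\times I\times J\to\Delta(\Omega)$. At stage $m$, in state $\omega_m$, the players simultaneously choose $i_m$ and $j_m$. Player 2 pays $g_m=g(\omega_m,i_m,j_m)$ to Player 1, and $\omega_{m+1}$ has law $q(\cdot|\omega_m,i_m,j_m)$.

\paragraph{Strategies}
A strategy assigns a mixed action to each history $(\omega_1,i_1,j_1,\dots,\omega_m)$. We write $\F_m$ for the $\sigma$-field generated by this history. A strategy is \textit{Markov} if it depends only on $(m,\omega_m)$, and \textit{stationary} if it depends only on $\omega_m$.

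\paragraph{Values}
A strategy is \textit{$\eps$-optimal} in the $n$-stage game if, from each initial state, it guarantees $v_n$ up to $\eps$. A \textit{profile} is a sequence of strategy pairs $(\sigma_n,\rho_n)_n$. It has \textit{error} $\eps_n$ if $\sigma_n$ and $\rho_n$ are $\eps_n$-optimal in the $n$-stage game, and it is \textit{asymptotically optimal} if one can take $\eps_n\to0$. We denote by $v_\lambda$ the value for the evaluation $\sum_m\lambda(1-\lambda)^{m-1}g_m$. The map $\lambda\mapsto v_\lambda$ is semi-algebraic and tends to $v^*$ as $\lambda\to0$ \cite{BK76}.

\paragraph{Conventions}
Norms are sup norms, and $\sgn 0=0$. We use the following standard facts (see \cite{BCR}). A semi-algebraic correspondence with non-empty values has a semi-algebraic selection. A semi-algebraic function of one variable is $C^1$ outside a finite set. Near $0$ and near $+\infty$, it is monotone and has an expansion in rational powers that can be differentiated term by term. In particular, for such a function, $f(K)=O(K^e)$ at infinity implies $f(K+1)-f(K)=O(K^{e-1})$.

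\subsection{Payoff Paths, Martingale Laws and Main Results}

The \textit{payoff path} of the $n$-stage game is the random function
\[
G_n(t):=\int_0^t g_{\lceil sn\rceil}\,ds,\qquad t\in[0,1].
\]
It belongs to the compact set of non-decreasing $1$-Lipschitz functions that vanish at $0$. For two laws $\mu,\nu$ on this set, let $\dist(\mu,\nu)$ be the infimum of $\E\norm{G-G'}$ over all couplings. This distance metrizes weak convergence.

\begin{definition}
A profile has the \textit{constant payoff property} if $\E\, G_n(t)\to tv^*(\omega_1)$ for all $t$ and all initial states $\omega_1$. It has the \textit{pathwise constant payoff property} if, for all initial states,
\[
\E\sup_{t\in[0,1]}|G_n(t)-tG_n(1)|\longrightarrow0 .
\]
\end{definition}

For an asymptotically optimal profile, the second property implies the first. The slope $G_n(1)$ has to be left random, since the game may begin with a lottery between absorbing states.

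\begin{definition}
A \textit{martingale law} is the law of $t\mapsto\int_0^tM_s\,ds$, where $(M_s)_{s\in[0,1)}$ is a right-continuous martingale with values in $[0,1]$.
\end{definition}

\begin{definition}[\cite{RZ24}]
For each $\lambda\in(0,1]$, let $(x_\lambda,y_\lambda)$ be stationary strategies that are optimal in the $\lambda$-discounted game from every state. Let $(a_n)$ be positive integers with $a_n/n\to0$. The associated \textit{adapted profile} plays $(x_{\lambda_m},y_{\lambda_m})$ at stage $m$ of the $n$-stage game, where $1/\lambda_m:=n-a_n\lfloor(m-1)/a_n\rfloor$.
\end{definition}

Our first result identifies what adapted profiles achieve.

\begin{theorem}\label{thm:mart}
In a finite game, every adapted profile has the constant payoff property. Moreover, from each initial state, every accumulation point of the laws of $G_n$ under such a profile is a martingale law.
\end{theorem}

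The second one is the lower bound.

\begin{theorem}\label{thm:lower}
Let $\mu$ be a martingale law and $\eta>0$. There are a finite game with two actions per player, an initial state, and a martingale law $\nu$ with $\dist(\mu,\nu)\le\eta$, such that the law of $G_n$ converges to $\nu$ under every profile $(\sigma_n,\rho_n)_n$ with error $\eps_n$ that satisfies one of the following conditions:
\begin{enumerate}[(a)]
\item $\eps_n\to0$ and $\sigma_n$ does not depend on the past actions of Player 2 (for instance, $\sigma_n$ is Markov);
\item $\eps_n\sqrt n\to0$.
\end{enumerate}
\end{theorem}

The third one matches condition (b) up to a logarithmic factor.

\begin{theorem}\label{thm:upper}
Every finite game has a profile with error $n^{-1/2}\ln^2 n$ that has the pathwise constant payoff property.
\end{theorem}

As an illustration, let $D_n:=4G_n(1/2)-2G_n(1)$ be the difference between the realized average payoffs of the two halves of the game.

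\begin{corollary}
For each $\eta>0$, there are a finite game and an initial state such that every profile satisfying (a) or (b) has $\liminf_n\P(|D_n|>1/2-\eta)\ge1-\eta$. In every finite game, adapted profiles satisfy $\limsup_n\E|D_n|\le1/2$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:lower}, with a small enough accuracy, to the martingale that equals $1/2$ before time $1/2$ and then jumps to $0$ or $1$. The second claim follows from Theorem \ref{thm:mart}, because $\E|M_{s+1/2}-M_s|\le(\operatorname{Var}M_{s+1/2})^{1/2}\le1/2$.
\end{proof}

\subsection{The uniform value and the pathwise property}

For each $\eps>0$, Mertens and Neyman \cite{MN81} give Player 1 a strategy that guarantees $v^*-\eps$ in all long enough games, and also for the expected $\liminf$ of the average payoffs. Player 2 has a symmetric strategy. Under this pair, the expected gap between the $\limsup$ and the $\liminf$ is at most $2\eps$. A diagonal argument then gives the pathwise property with some error $\eps_n\to0$. It gives no rate that is valid for all games, and our proof of Theorem \ref{thm:upper} does not use these strategies.

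\subsection{Proof outline}

\paragraph{Proof of Theorem \ref{thm:mart}}
Differentiating the Shapley equation produces a perturbation of $v_\lambda$ whose drift under optimal play is $o(\lambda)$ at each single stage. These drifts can be summed whatever the block length.

\paragraph{Proof of Theorem \ref{thm:lower}}
Player 1 decides when a given Markov chain moves. Player 2 can bias the move, at the price of a change in the stage payoff. Player 2 is indifferent only if the chain moves at one particular speed. Without observing Player 2, Player 1 cannot depart from that speed. With observation, he can use his total allowance $n\eps_n$ to absorb the resulting gains and losses. Their sum fluctuates on the scale $\sqrt n$, which explains condition (b).

\paragraph{Proof of Theorem \ref{thm:upper}}
We arrange for all the changes of $v^*(\omega_m)$ to occur near the beginning of the game. In each state, with a one-shot error of order $\sqrt n$, the players can either make the continuation value move quickly, or multiply the probabilities of their rare actions by a large constant. Little time is spent in states of the first kind, because the continuation value has bounded variation. In states of the second kind, the play is accelerated. A single running balance, kept near zero by feedback, prevents the one-shot errors from accumulating.

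\section{Proof of Theorem \ref{thm:mart}}\label{sec:mart}

For small $\lambda$, let $v'_\lambda$ be the derivative of $v_\lambda$ and put $u_\lambda:=v_\lambda-\lambda(1-\lambda)v'_\lambda$. The expansion of $v_\lambda$ gives $\lambda v'_\lambda\to0$, hence $u_\lambda\to v^*$. The next lemma is an envelope formula in the spirit of Mills \cite{Mills}. The derivative of $v_\lambda$ is also a key tool in \cite{COZ}.

\begin{lemma}\label{lem:env}
For all small $\lambda$, the transition matrix $P$ of any pair of optimal stationary strategies of the $\lambda$-discounted game satisfies $Pu_\lambda-u_\lambda=-\lambda^2v'_\lambda$.
\end{lemma}

\begin{proof}
Otherwise, by semi-algebraicity, there is an open interval on which $v_\lambda$ is $C^1$ and a continuous selection $(x_\lambda,y_\lambda)$ of optimal pairs violates the identity. Fix a state. The mixed actions $x_\lambda,y_\lambda$ are optimal in the matrix $A_\lambda$ with entries $\lambda g+(1-\lambda)\sum_{\omega'}q(\omega')v_\lambda(\omega')$, whose value is $v_\lambda$ \cite{SH53}. Therefore
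\[
v_{\lambda'}-v_\lambda\le x_{\lambda'}^\top(A_{\lambda'}-A_\lambda)y_\lambda .
\]
Divide by $\lambda'-\lambda$ and let $\lambda'\to\lambda$ from each side. This gives $v'_\lambda=\bar g-Pv_\lambda+(1-\lambda)Pv'_\lambda$, where $\bar g$ is the vector of expected stage payoffs. Since $\lambda(\bar g-Pv_\lambda)=v_\lambda-Pv_\lambda$, we get
\[
\lambda v'_\lambda=v_\lambda-Pv_\lambda+\lambda(1-\lambda)Pv'_\lambda=v_\lambda-Pu_\lambda .
\]
This is equivalent to the identity, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mart}]
Fix $T<1$. The estimates below are uniform over histories and over $k\le l\le Tn$. In this range, $\lambda_m$ is non-decreasing and $1/n\le\lambda_m=O(1/n)$. Thus $\sum_m\lambda_m^2\|v'_{\lambda_m}\|=o(1)$. Since their coordinates are monotone near $0$, the sequences $(u_{\lambda_m})_m$ and $(v_{\lambda_m})_m$ have total variation $o(1)$. Lemma \ref{lem:env} then yields
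\[
\E[v^*(\omega_{l+1})\mid\F_k]=v^*(\omega_k)+o(1).
\]
Put $e_m:=\E[v_{\lambda_m}(\omega_m)-v_{\lambda_m}(\omega_{m+1})\mid\F_k]$. It follows that $\sum_{m=k}^le_m=o(1)$. The Shapley equation reads
\[
\E[g_m\mid\F_k]=\E[v_{\lambda_m}(\omega_{m+1})\mid\F_k]+e_m/\lambda_m .
\]
The weights $1/(n\lambda_m)$ are monotone and lie in $[0,1]$, so summation by parts gives $\frac1n\sum_{m=k}^le_m/\lambda_m=o(1)$. As $T$ is arbitrary, for all $0\le s\le t\le t'\le1$ with $s<1$,
\[
\E\big[G_n(t')-G_n(t)\mid\F_{\lceil sn\rceil+1}\big]=(t'-t)\,v^*(\omega_{\lceil sn\rceil+1})+o(1).
\]
The case $s=t=0$ is the constant payoff property.

Let $G$ be a limit in law of a subsequence of $(G_n)$. The last display implies that
\[
G(t')-G(t)-\frac{t'-t}{1-s}\big(G(1)-G(s)\big)
\]
is orthogonal to every continuous function of $G|_{[0,s]}$. By a monotone class argument and the continuity of $G$, its conditional expectation given $\mathcal G_s$ vanishes, where $(\mathcal G_s)$ is the usual augmentation of the filtration of $G$. Let $M_s$ be a right-continuous version of $(\E[G(1)\mid\mathcal G_s]-G(s))/(1-s)\in[0,1]$. Then
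\[
\E[G(t')-G(t)\mid\mathcal G_s]=(t'-t)M_s .
\]
Taking $t'=1$ shows that $M$ is a martingale. Taking $t=s$ shows that $G(t)-\int_0^tM_s\,ds$ is a martingale. The latter has Lipschitz paths, so it is identically zero.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

\subsection{The Games}

A \textit{scheme} consists of a Markov chain $(X_\ell)_{\ell\ge0}$ on a finite set $\Omega$, with matrix $\pi$ and a fixed initial state, a function $v:\Omega\to(0,1)$ with $\pi v=v$, and an integer $r\ge1$. We require that each non-absorbing state satisfy
\[
s(\omega):=\sum_{\omega'}\pi(\omega,\omega')\big(v(\omega')-v(\omega)\big)^2>0 .
\]
Let $\Pi$ be an independent Poisson process of rate $1$. The \textit{law of the scheme} is the martingale law associated with $M_t=v(X_{\Pi(-r\ln(1-t))})$.

\begin{lemma}\label{lem:dense}
The laws of schemes are dense among martingale laws.
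\end{lemma}

\begin{proof}
Take a martingale $M$ with values in $[0,1]$, a number $\eta\in(0,1/4)$ and an integer $p\ge\eta^{-2}$. Orthogonality of the increments gives $\E\int_0^1(M_t-M_{\lfloor pt\rfloor/p})^2dt\le1/p\le\eta^2$. For $0\le k<p$, let $\mathcal A_k$ be the finite $\sigma$-field generated by $\lfloor M_{l/p}/\eta\rfloor$, $l\le k$. Then $M'_k:=\E[M_{k/p}\mid\mathcal A_k]$ is a martingale and $|M'_k-M_{k/p}|\le\eta$. Let $\mathcal A_{-1}$ be trivial and $M'_{-1}:=\E M_0$.

Given $r$, put $\ell_k:=1+\lfloor-r\ln(1-k/p)\rfloor$ and $\Lambda:=\ell_{p-1}$. Let $k(\ell)$ be the largest $k$ with $\ell_k\le\ell$, and $k(0):=-1$. Let $S$ be an independent simple random walk started at $0$. For $\ell\le\Lambda$, let $X_\ell$ consist of $\ell$, of $S_\ell$ and of the realized atom of $\mathcal A_{k(\ell)}$. Make the states with $\ell=\Lambda$ absorbing, and set
\[
v(X_\ell):=2\eta+(1-4\eta)M'_{k(\ell)}+\eta S_\ell/\Lambda .
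\]
This is a scheme, the random walk ensuring that $s>0$. Moreover $|v(X_\ell)-M'_{k(\ell)}|\le3\eta$. If $pt$ is not an integer, then $k(\Pi(-r\ln(1-t)))=\lfloor pt\rfloor$ with probability tending to $1$ as $r\to\infty$. For large $r$, the two laws are therefore at distance at most $6\eta$.
\end{proof}

We associate a game with each scheme. Choose $a\in(0,1)$ with $a\le s(\omega)$ for all non-absorbing $\omega$, and $ra\le\min(v,1-v)$ everywhere. Let $I=\{0,1\}$ and $J=\{-1,1\}$. An absorbing state $\omega$ of $\pi$ is absorbing in the game, with payoff $v(\omega)$. In any other state, the payoff is $v(\omega)-raj$, action $i=0$ leaves the state unchanged, and
\[
q(\omega'|\omega,1,j):=\pi(\omega,\omega')\Big(1+aj\,\frac{v(\omega')-v(\omega)}{s(\omega)}\Big).
\]
Under this distribution, the mean of $v$ is $v(\omega)+aj$. In view of Lemma \ref{lem:dense}, Theorem \ref{thm:lower} follows from the next statement.

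\begin{proposition}\label{prop:forced}
In this game, started at $X_0$, the law of $G_n$ converges to the law of the scheme under every profile satisfying (a) or (b).
\end{proposition}

\subsection{Proof of Proposition \ref{prop:forced}}

We use the following standard coupling.

\begin{lemma}\label{lem:couple}
For $m\le N$, let $\zeta_m$ be $\F_{m+1}$-measurable with finitely many values. Suppose that its conditional law given $\F_m$ is at total variation distance $\delta_m$ from $Q_m(\cdot|\zeta_1,\dots,\zeta_{m-1})$, for given kernels $Q_m$. Then $\zeta$ can be coupled with a sequence $\zeta'$ generated by these kernels so that, for every stopping time $\tau$,
\[
\P(\zeta_m\ne\zeta'_m\text{ for some }m<\tau)\le\E\sum_{m<\tau}\delta_m .
\]
In particular, for each $\eta>0$, the two laws are within $\eta+\P(\sum_{m\le N}\delta_m>\eta)$ in total variation.
\end{lemma}

\begin{proof}
Use a maximal coupling at each stage until the first disagreement. For the last claim, let $\tau$ be the first $m$ with $\delta_1+\dots+\delta_m>\eta$.
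\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:forced}]~

\Step{1}{The reference strategies}
Let $\sigma^*$ play action $1$ at stage $m$ with probability $h^*_m:=r/\max(r,n-m)$, and let $\rho^*$ play uniformly. Actions are irrelevant in absorbing states, so we assume that all strategies agree with $\sigma^*,\rho^*$ there. For strategies $\sigma,\rho$, let $h_m$ be the probability that $\sigma$ gives to action $1$ after the current history, and let $y_m$ be the mean of the action of $\rho$. Put
\[
d_m:=a(n-m)(h_m-h_m^*),\qquad A(\sigma,\rho):=\E_{\sigma,\rho}\sum_{m=1}^nd_my_m .
\]
In a non-absorbing state,
\[
\E[g_m+(n-m)v(\omega_{m+1})\mid\F_m]-(n-m+1)v(\omega_m)=a\big((n-m)h_m-r\big)y_m .
\]
This equals $d_my_m$, except in the last $r$ stages, where the difference is at most $ar\le1$. Hence the expected sum of the payoffs is within $r$ of $nv(\omega_1)+A(\sigma,\rho)$. Since $A(\sigma^*,\cdot)=A(\cdot,\rho^*)=0$, we get $|nv_n-nv|\le r$. With $R:=n\eps_n+2r=o(n)$, it follows that
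\begin{equation}\label{eq:R}
A(\sigma_n,\rho)\ge-R\quad\text{and}\quad A(\sigma,\rho_n)\le R\qquad\text{for all }\sigma,\rho .
\end{equation}

Fix $T<1$ and $N:=\lfloor Tn\rfloor$. It suffices to prove convergence of the paths on $[0,T]$. From now on, laws refer to the first $N$ stages, $n$ is large, and constants $C$ depend only on the game and on $T$. In particular $h^*_m\le C/n\le1/2$ for $m\le N$.

Call $(i_m,\omega_{m+1})_{m\le N}$ the \textit{reduced play}, and let $\P^*$ be its law under $(\sigma^*,\rho^*)$. Under $\P^*$, the state makes a step of $\pi$ at each success of independent trials with probabilities $r/(n-m)$. By Poisson approximation, $t\mapsto\int_0^tv(\omega_{\lceil sn\rceil})ds$ converges on $[0,T]$ to the law of the scheme. Under $(\sigma^*,\rho)$, the conditional law of $(i_m,\omega_{m+1})$ given $\F_m$ is within $C|y_m|/n$ of the kernel of $\P^*$.

\Step{2}{Player 2 is almost unbiased}
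Let $\kappa\in(0,1)$. Against $\rho_n$, let Player 1 use $h_m=h^*_m(1+\kappa\sgn y_m)$ up to stage $N$, and $\sigma^*$ afterwards. By \eqref{eq:R}, $ar\kappa\,\E\sum_{m\le N}|y_m|\le R$ under this pair. By Lemma \ref{lem:couple}, its law is within $C\kappa$ of $\P_{\sigma^*,\rho_n}$. Since $\kappa$ is arbitrary, for any $L=L_n$ with $L/R\to\infty$,
\begin{equation}\label{eq:y}
\P_{\sigma^*,\rho_n}\Big(\sum_{m\le N}|y_m|>L\Big)\longrightarrow0 .
\end{equation}
Take $L=\sqrt{nR}=o(n)$. By Lemma \ref{lem:couple}, the law of the reduced play under $(\sigma^*,\rho_n)$ is within $o(1)$ of $\P^*$. Moreover, $\sum_{m\le k}(g_m-v(\omega_m))$ differs from a martingale with bounded increments by at most $\sum_{m\le N}|y_m|$. Its maximal absolute value over $k\le N$ is thus $o(n)$ in probability. So $G_n$ has the required limit under $(\sigma^*,\rho_n)$.

Let $\Theta:=\sum_{m\le N}|h_m-h_m^*|$, where $h_m$ is computed from $\sigma_n$. By Lemma \ref{lem:couple}, it remains to show that $\Theta\to0$ in probability under one of the two laws $\P_{\sigma^*,\rho_n}$ and $\P_{\sigma_n,\rho_n}$, since they are then within $o(1)$ of each other.

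\Step{3}{Case (a)}
Here $\Theta$ is a function of the reduced play. Against $\sigma_n$, let $\rho^\kappa$ use $y_m=-\kappa\sgn d_m$ up to stage $N$, and $\rho^*$ afterwards. By \eqref{eq:R}, $\E_{\sigma_n,\rho^\kappa}\Theta\le CR/(\kappa n)\to0$. By Lemma \ref{lem:couple}, $\Theta\to0$ in probability under $(\sigma^*,\rho^\kappa)$ as well. The law of the reduced play under this pair is within $C\kappa$ of $\P^*$. Since $\kappa$ is arbitrary, $\Theta\to0$ in probability under $\P^*$, and hence under $(\sigma^*,\rho_n)$ by Step 2.

\Step{4}{Case (b)}
Now $R=o(\sqrt n)$. Choose $L$ with $L/R\to\infty$ and $L=o(\sqrt n)$, and work under $(\sigma_n,\rho_n)$. Let $U_m$ be the largest expectation of $-\sum_{l=m}^nd_lj_l$ that Player 2 can obtain against $\sigma_n$ after the current history. Then $U_m\ge0$, $U_1\le R$, and
\begin{equation}\label{eq:U}
\E[U_{m+1}\mid\F_m,\ j_m=j]\le U_m+d_mj\qquad\text{for }j=\pm1 .
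\end{equation}
The left side is computed from $\sigma_n$ and $q$, so it makes sense for both actions. In particular $|d_m|\le U_m$. Either player may switch to his reference strategy at a stopping time $\tau$. Thus \eqref{eq:R} and \eqref{eq:U} give
\begin{equation}\label{eq:stop}
\Big|\E\sum_{m<\tau}d_my_m\Big|\le R\qquad\text{and}\qquad\E\, U_\tau\le2R .
\end{equation}
Fix $\eta\in(0,1)$. Let $\tau$ be the first $m\le N$ at which one of the following holds, and $\tau=N+1$ if there is none:
\[
\text{(i) }U_m>L,\qquad\text{(ii) }y_m>\frac Ln,\qquad\text{(iii) }\sum_{l\le m}|y_l|>L,\qquad\text{(iv) }\sum_{l\le m}|h_l-h^*_l|>\eta .
\]
By \eqref{eq:stop}, stopping by (i) has probability at most $2R/L$. Let $p$ be the probability of stopping by (ii). Player 1 can follow $\sigma_n$ before $\tau$, play $1$ at $\tau$ if (ii) holds, and use $\sigma^*$ in all remaining cases. This gives $R\ge-R+pa(1-T)L/2$, so $p\to0$. Stopping by (iii) has probability at most $\eta+o(1)$, by \eqref{eq:y} and Lemma \ref{lem:couple} applied up to $\tau$.

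To treat (iv), let $\psi(u):=\max(2L-u,0)^2$, a convex non-increasing function. For $m<\tau$ we have $U_m+|d_m|\le2L$. By \eqref{eq:U} and Jensen's inequality,
\[
\E[\psi(U_{m+1})\mid\F_m]\ge\psi(U_m)+d_m^2-2(2L-U_m)d_my_m .
\]
Since $d_m\ge-ar\ge-1$ and $y_m\le L/n$, we have $d_my_m\le|d_m|L/n+|y_m|$. These upper bounds sum to at most $2L$ over $m<\tau$. As $0\le\psi(U_m)\le4L^2$, we obtain
\[
\E\sum_{m<\tau}d_m^2\le12L^2,\qquad\text{hence}\qquad\E\sum_{m<\tau}|h_m-h^*_m|\le\frac{CL}{\sqrt n}\longrightarrow0
\]
by the Cauchy--Schwarz inequality. If (iv) holds at $\tau$ and (i) does not, then $|h_\tau-h_\tau^*|\le CL/n$, so the last sum exceeds $\eta/2$. This has probability $o(1)$. Altogether, $\P(\Theta>\eta)\le\P(\tau\le N)\le\eta+o(1)$ for each $\eta$. Thus $\Theta\to0$ in probability.
\end{proof}

\begin{remark}\label{rem:tight}
In these games, (b) cannot be relaxed to $\eps_n=O(n^{-1/2})$. Put $S_m:=-\sum_{l<m}j_l$. Let Player 1 play $0$ until $S_m<0$, and $\sigma^*$ from then on. Let Player 2 play $-1$ when $S_m=0$, and uniformly otherwise. The first strategy guarantees $A\ge-O(1)$. The second guarantees $A\le O(\sqrt n)$, because $d_m\ge-1$ and a reflected random walk has $O(\sqrt n)$ zeros in expectation. Under this pair, the state never moves and $\E\max_{m\le n+1}S_m=O(\sqrt n)$, so the pathwise property holds.
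\end{remark}

\section{Preliminary Results for the Proof of Theorem \ref{thm:upper}}\label{sec:prelim}

\subsection{An Approximate Solution of the Shapley Equation}

For $f\in\R^\Omega$, let $\Psi(f)(\omega)$ be the value of the matrix with entries $g(\omega,i,j)+\sum_{\omega'}q(\omega'|\omega,i,j)f(\omega')$. The map $\Psi$ is nonexpansive, and $V_n:=nv_n$ satisfies $V_{n+1}=\Psi(V_n)$. Bewley and Kohlberg \cite{BK76b} proved that
\[
V_n=W(n)+O(\ln n),
\]
where $W(K)$ is a polynomial in a fractional power of $K$ with coefficients in $\R^\Omega$. Their proof goes through approximate solutions of the recursion. We derive the form that we need from the statement above.

\begin{lemma}\label{lem:F}
There is a semi-algebraic map $K\mapsto F(K)\in\R^\Omega$, defined for large $K$, such that
\[
\Psi(F(K))=F(K+1)+O(1/K)\qquad\text{and}\qquad F(n)=V_n+O(\ln n).
\]
Consequently, $F(K)=Kv^*+o(K)$ and $F(K+1)-F(K)=O(1)$.
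\end{lemma}

\begin{proof}
Let $F(K)$ be a semi-algebraic minimizer in
\[
\Phi(K):=\min_{f\in\R^\Omega}\Big\{\norm{\Psi(f)-f-W(K+1)+W(K)}+\frac{\norm{f-W(K)}}K\Big\}.
\]
If $\Phi(K)=O(K^{c-1})$, then $F-W=O(K^c)$, the increments of $F-W$ are $O(K^{c-1})$, and so $\Psi(F(K))-F(K+1)=O(K^{c-1})$. It is therefore enough to show that $\Phi(K)=O(1/K)$.

Otherwise, $\Phi(K)$ has exact order $K^{c-1}$ for some rational $c>0$. By the contraction principle, the equation
\[
(1+c/K)\,U=\Psi(F(K)+U)-F(K+1)
\]
has a unique solution $U(K)$. It is semi-algebraic, and $U(K)=O(K^c)$ by nonexpansiveness. Write $U(K)=bK^c+O(K^{c'})$ with $\max(0,c-1)<c'<c$. Then $\tilde F:=F+U$ satisfies
\[
\Psi(\tilde F(K))-\tilde F(K+1)=(1+c/K)U(K)-U(K+1)=O(K^{c'-1}).
\]
Summing these errors gives $\tilde F(n)-V_n=O(n^{c'})$. Hence $\tilde F-W=O(K^{c'})$, with increments $O(K^{c'-1})$. Taking $f=\tilde F(K)$ gives $\Phi(K)=O(K^{c'-1})$, a contradiction.
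\end{proof}

\subsection{Hot and Cold States}

Fix a state $\omega$, and consider the matrix $B=B(K)$ defined by
\[
B_{ij}:=g(\omega,i,j)+\sum_{\omega'}q(\omega'|\omega,i,j)F(K)(\omega')-\Psi(F(K))(\omega).
\]
It has value $0$, and its entries are $O(K)$. The mixed actions below are semi-algebraic functions of $K$, so their supports are constant for large $K$. The \textit{intensity} of a pair is $\iota(x,y):=\sum_{i,j}x_iy_j|B_{ij}|$.

\begin{definition}
A pair $(x,y)$ is \textit{safe} if, for some $C$ and all large $K$, the vectors $\alpha:=By$ and $\beta:=B^\top x$ satisfy:
\begin{enumerate}[(S1)]
\item $x^\top By=0$;
\item $\alpha_i\le C\sqrt K$ and $\beta_j\ge-C\sqrt K$ for all $i,j$, and $|\alpha_i|,|\beta_j|\le C\sqrt K$ on the supports of $x$ and $y$;
\item $\iota(x,y)\le C$, or both $x$ and $y$ are optimal in $B$.
\end{enumerate}
\end{definition}

In each state, fix a semi-algebraic optimal pair $(\bar x,\bar y)$. It is safe. An action is \textit{rare} if its probability under this pair tends to $0$. For $H\ge1$, let $\bar x^H$ and $\bar y^H$ be obtained by multiplying the probabilities of the rare actions by $H$ and normalizing.

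\begin{definition}
A state is \textit{cold} if $\iota(\bar x,\bar y)$ is bounded and the pairs $(\bar x^H,\bar y)$ and $(\bar x,\bar y^H)$ are safe for every constant $H\ge1$. Otherwise it is \textit{hot}.
\end{definition}

The next lemma is the source of the exponent $1/2$. An obstacle to acceleration involves stakes much larger than $\sqrt K$. Such stakes create a large intensity even when they are played with probability $o(K^{-1/2})$, and a change of that size is safe.

\begin{lemma}\label{lem:hot}
In a hot state, for every $H\ge1$, there is a safe pair whose intensity is at least $H$ for large $K$.
\end{lemma}

\begin{proof}
If $\iota(\bar x,\bar y)$ is unbounded, it tends to infinity and $(\bar x,\bar y)$ will do. Assume that it is bounded. By symmetry, we may assume that $(\bar x,\bar y^{H'})$ is not safe for some $H'$. Let $\hat y$ be the restriction of $\bar y$ to the rare actions, and put $\alpha:=B\bar y\le0$ and $b:=B\hat y$. For a bounded semi-algebraic $t=t(K)\ge0$, let $y[t]$ be the normalization of $\bar y+t\hat y$. The normalizing factor tends to $1$. The pair $(\bar x,y[t])$ satisfies (S1), (S3) and the conditions of (S2) on the columns, because $y[t]$ has the same support as $\bar y$ and is at most a constant multiple of it.

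Call a row $i$ \textit{critical} if $|b_i|/\sqrt K\to\infty$ and $t_i:=-\alpha_i/b_i$ is non-negative and bounded. Suppose that $(\bar x,y[t])$ is not safe. Then $t>0$, and there are two possibilities. In the first, some row in the support of $\bar x$ has $t|b_i|/\sqrt K\to\infty$; this row is critical with $t_i=0$. In the second, some row has $(\alpha_i+tb_i)/\sqrt K\to+\infty$; this row is critical with $t_i<t$. In both cases there is a critical row with $t_i<t$.

Taking $t=H'-1$ shows that critical rows exist. Let $i$ be one for which $t_i$ is smallest for large $K$, and put $y:=y[t_i]$. By the previous paragraph, $(\bar x,y)$ is safe. Moreover,
\[
(By)_i=0\qquad\text{and}\qquad s:=\sum_jy_j|B_{ij}|\ge|b_i|/2 .
\]
Let $x$ play $i$ with probability $H/s=o(K^{-1/2})$, and follow $\bar x$ otherwise. Then $x^\top By=0$, $\|B^\top x-B^\top\bar x\|=o(\sqrt K)$ and $H\le\iota(x,y)\le H+\iota(\bar x,y)$. So $(x,y)$ is as required.
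\end{proof}

\subsection{A Feedback Correction}

Fix $T<1$ and a safe pair $(x,y)$, with its vectors $\alpha,\beta$. Let $(1-T)n\le K\le n$ and $|u|\le u_n:=(n\ln n)^{-1/2}$. Define
\[
\tilde x_i:=x_i(1-u\alpha_i),\qquad\tilde y_j:=y_j(1-u\beta_j),\qquad z_{ij}:=(B\tilde y)_i+(B^\top\tilde x)_j-\tilde x^\top B\tilde y,
\]
and $\chi:=\sum_ix_i\alpha_i^2+\sum_jy_j\beta_j^2$.

\begin{lemma}\label{lem:feedback}
For large $n$, uniformly in $K$ and $u$:
\begin{enumerate}[(i)]
\item $\tilde x$ and $\tilde y$ are mixed actions, with $\tilde x_i=(1+o(1))x_i$ and $\tilde y_j=(1+o(1))y_j$;
\item $\tilde x^\top z=\tilde x^\top B$ and $z\tilde y=B\tilde y$;
\item $\tilde x^\top B\tilde y=-(1+o(1))u\chi$, with $u_n\chi=o(1)$, and $\sum_{i,j}\tilde x_i\tilde y_jz_{ij}^2\le C\chi$;
\item $z_{ij}\ge-C\sqrt n$ whenever $x_i>0$, and $z_{ij}\le C\sqrt n$ whenever $y_j>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
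Item (i) follows from (S1), (S2) and $u_n\sqrt n\to0$. Item (ii) follows from the definition of $z$. If the pair is optimal, then $\alpha$ and $\beta$ vanish on the supports, $(\tilde x,\tilde y)=(x,y)$, and the rest is immediate.

Otherwise the intensity is bounded. Then $\sum_ix_i|\alpha_i|$ and $\sum_jy_j|\beta_j|$ are bounded, $\chi\le C\sqrt n$, and $\sum_{i,j}x_iy_jB_{ij}^2\le Cn$. We have
\[
\tilde x^\top B\tilde y=-u\chi+u^2\sum_{i,j}x_iy_j\alpha_i\beta_jB_{ij}.
\]
By Cauchy--Schwarz, the last term is $O(u^2\chi\sqrt n)=o(|u|\chi)$. Next,
\[
(B\tilde y)_i-\alpha_i=-u\sum_jy_j\beta_jB_{ij}
\]
is $O(u_nn)=o(\sqrt n)$ for every $i$. By Cauchy--Schwarz again, its mean square under $x$ is at most $Cnu^2\chi\le\chi$. The same bounds hold for $B^\top\tilde x-\beta$. Finally, $(\tilde x^\top B\tilde y)^2\le\sum_i\tilde x_i(B\tilde y)_i^2$. These estimates and (S2) give (iii) and (iv).
\end{proof}

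\subsection{Comparison of Hitting Probabilities}

The following consequence of the Freidlin--Wentzell formula is standard; see \cite{Solan03} for its use in stochastic games.

\begin{lemma}\label{lem:FW}
Let $Q$ be a transition matrix on a finite set $S$, and let $S_1,S_2\subset S$ be disjoint. Consider a process on $S$ whose conditional transition probabilities, given the past, always lie between $C^{-1}$ and $C$ times those of $Q$. Its probability of reaching $S_1$ before $S_2$ is within a factor $C^{2|S|}$ of the same probability for $Q$.
\end{lemma}

\begin{proof}
The permitted transition laws at each state form a polytope. Taking its vertices as actions gives a finite Markov decision process. The largest and smallest hitting probabilities are attained by stationary policies \cite[Chapter 7]{Put}, so we may assume that the process is a Markov chain. Add to $S_2$ the states from which $S_1$ cannot be reached; they are the same for all permitted matrices. By \cite[Chapter 6, Lemma 3.3]{FW}, the hitting probability is then a ratio of two polynomials in the transition probabilities, with non-negative coefficients and degree at most $|S|$.
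\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

\begin{proof}
Fix parameters $T\in(0,1)$ and $H_1,H_2\ge1$, and put $N:=\lfloor Tn\rfloor$. Constants $C_0$ depend only on the game. Constants $C_1$ may also depend on $T$ and $H_1$, but not on $H_2$. Other constants and the terms $o(\cdot)$ may depend on all three parameters. All estimates hold for $n$ large enough, given the parameters.

\Step{1}{Definition of the strategies}
Draw an arrow from a cold state $\omega$ to $\omega'$ if $q(\omega'|\omega,i,j)>0$ for some non-rare actions $i,j$. A \textit{cluster} is a strongly connected set of cold states that no arrow leaves. In a cold state, $B_{ij}$ is bounded for non-rare $i,j$. Dividing by $K$ gives $\sum_{\omega'}q(\omega'|\omega,i,j)v^*(\omega')=v^*(\omega)$. By the maximum principle, $v^*$ is constant on each cluster.

Divide the stages into consecutive blocks of length $|\Omega|$. At stage $m\le N$, take $K=n-m$ and select the following safe pair at $\omega_m$:
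\begin{itemize}
\item in a hot state, the pair given by Lemma \ref{lem:hot} for $H_1$;
\item in a cold state outside the clusters, $(\bar x,\bar y)$;
\item in a cluster, $(\bar x^{H_2},\bar y)$ during odd blocks and $(\bar x,\bar y^{H_2})$ during even blocks.
\end{itemize}
Both players keep track of a \textit{balance} $Z_m$, with $Z_1=0$. At stage $m$, they apply the correction of Lemma \ref{lem:feedback} to the selected pair, with $u=u_n\sgn Z_m$. They play $(\tilde x,\tilde y)$ and set $Z_{m+1}:=Z_m+z_{i_mj_m}$. Let $R:=\frac12\sqrt n\ln^2n$, and let $\tau$ be the first stage at which $|Z_m|>R$ or $m>N$. From $\tau$ on, each player uses an optimal strategy of the remaining game.

Put $f_m:=F(n-m+1)$ and $\xi_m:=g_m+f_{m+1}(\omega_{m+1})-f_m(\omega_m)$. By Lemma \ref{lem:F}, for $m\le N$,
\begin{equation}\label{eq:xi}
\E[\xi_m\mid\F_m,i_m,j_m]=B_{i_mj_m}+O(1/n).
\end{equation}

\Step{2}{The optimality error}
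Let Player 2 use any strategy. By \eqref{eq:xi} and Lemma \ref{lem:feedback}(ii), $\E\sum_{m<\tau}\xi_m=\E Z_\tau+O(1)$. By Lemma \ref{lem:feedback}(iv), $Z_\tau\ge-R-C\sqrt n$ almost surely. The expected sum of the payoffs is thus at least
\[
\E\Big[\sum_{m<\tau}g_m+V_{n-\tau+1}(\omega_\tau)\Big]=V_n(\omega_1)+\E Z_\tau+O(\ln n)\ge V_n(\omega_1)-2R .
\]
The argument for Player 2 is symmetric. Both strategies are therefore $n^{-1/2}\ln^2n$-optimal.

\Step{3}{The balance stays small}
From now on, both players follow their strategies. Let $\theta:=cu_n$, with $c>0$ a small constant. The increments of $\theta Z$ are $o(1)$. By Taylor's formula and Lemma \ref{lem:feedback}(iii), for $m<\tau$,
\[
\E[\cosh\theta Z_{m+1}-\cosh\theta Z_m\mid\F_m]\le-\tfrac12\theta u_n\chi\,|\sinh\theta Z_m|+C\theta^2\chi\big(1+|\sinh\theta Z_m|\big).
\]
For $c\le1/(2C)$, this is at most $C\theta^2\chi\le1$. Hence
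\[
\P(|Z_\tau|>R)\le2(n+1)e^{-\theta R}=2(n+1)e^{-\frac c2(\ln n)^{3/2}}\longrightarrow0 .
\]
It is therefore enough to study the first $N$ stages of the process in which the players never switch to optimal strategies. For convenience, we let this process run forever, with $K=n-N$ after stage $N$. By \eqref{eq:xi} and Lemma \ref{lem:feedback}(iii), uniformly in $m\le N$,
\begin{equation}\label{eq:drift}
\E[\xi_m\mid\F_m]=o(1).
\end{equation}

\Step{4}{The time spent outside the clusters}
Let $\Delta_m:=f_{m+1}(\omega_{m+1})-f_{m+1}(\omega_m)$. Then $|\Delta_m-\xi_m|\le C_0$, so $|\E[\Delta_m\mid\F_m]|\le C_0$. Fix a state $\omega$, and put $Y_m:=f_m(\omega_m)-f_m(\omega)$ and $Y'_m:=f_{m+1}(\omega_m)-f_{m+1}(\omega)$. We have $|Y_m-Y'_m|\le C_0$ and $Y_{m+1}=Y'_m+\Delta_m$. Since $Y'_m=0$ when $\omega_m=\omega$,
\[
|Y_{m+1}|\ge|Y_m|-C_0+\sgn(Y'_m)\Delta_m+\mathbf 1_{\{\omega_m=\omega\}}|\Delta_m| .
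\]
Take expectations, sum over $m$ and $\omega$, and use $|Y_{N+1}|\le C_0n$. This gives
\begin{equation}\label{eq:var}
\E\sum_{m\le N}|\Delta_m|\le C_0n .
\end{equation}
Call stage $m$ a \textit{jump} if $v^*(\omega_{m+1})\ne v^*(\omega_m)$. At a jump, $|\Delta_m|\ge n/C_1$. So the expected number of jumps up to stage $N$ is at most $C_1$.

In a hot state, $\E[\,|\Delta_m|\mid\F_m]+C_0\ge\iota(\tilde x,\tilde y)\ge H_1/2$. By \eqref{eq:var}, the expected number of stages $m\le N$ spent in hot states is at most $C_0n/H_1$.

From a cold state outside the clusters, a path of at most $|\Omega|$ arrows leads to a hot state or to a cluster. Each stay among such cold states thus has expected length at most $C_0$. A stay begins at stage $1$, or after a hot state, or after a rare action in a cluster. The last event has probability $o(1)$ at each stage. Altogether,
\begin{equation}\label{eq:out}
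\E\,\#\{m\le N:\ \omega_m\text{ is in no cluster}\}\le C_0n/H_1+o(n).
\end{equation}

\Step{5}{An embedded chain}
For the analysis, \textit{mark} each stage spent in a cluster without a rare action, independently with probability $H_2/n$. Cut the play into \textit{moves}. Outside the clusters, a move is one stage. In a cluster, it lasts up to and including the next stage that has a rare action or a mark. The \textit{outcome} of a move is $\dagger$ if it ends with a mark, $*$ if it ends with a jump, and the new state otherwise.

We define a matrix $Q_n$ on $\Omega\cup\{*,\dagger\}$, with $*$ and $\dagger$ absorbing, through weights evaluated at $K=n$. Outside the clusters, $w(\omega,\cdot)$ is the transition law of the selected pair. For $\omega$ in a cluster $\mathcal C$, put
\[
w(\omega,\dagger):=\frac1n,\qquad w(\omega,\omega'):=\sum_{\omega''\in\mathcal C}\ \sum_{i\text{ or }j\text{ rare at }\omega''}\bar x_i(\omega'')\,\bar y_j(\omega'')\,q(\omega'|\omega'',i,j).
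\]
To get $Q_n(\omega,\cdot)$, normalize these weights, and transfer to $*$ the mass of all $\omega'$ with $v^*(\omega')\ne v^*(\omega)$. The matrix $Q_n$ is semi-algebraic in $n$ and does not depend on $H_2$.

We claim that, given the past, the law of the outcome of a move started at $\omega$ is within a factor $C_1$ of $Q_n(\omega,\cdot)$. Outside the clusters, this follows from Lemma \ref{lem:feedback}(i), since a positive semi-algebraic function varies by a bounded factor on $[(1-T)n,n]$.

In a cluster, cut the move into windows of $3|\Omega|$ stages, and condition on the past at the start of a window. The probability that the move ends in this window with a rare action leading to $\omega'$ is within a factor $C_1$ of $H_2w(\omega,\omega')$. The upper bound holds because only one player is accelerated at each stage. For the lower bound, take the largest term $(\omega'',i,j)$ of $w(\omega,\omega')$. The window contains a full block in which a rare action among $i,j$ is accelerated. With probability at least $1/C_0$, the move is still running and the state equals $\omega''$ at some stage of that block. At the first such stage, $(i,j)$ has probability at least $H_2\bar x_i\bar y_j/C_1$. Likewise, the probability of ending in the window with a mark is within a factor $C_0$ of $H_2/n$. Summing over windows and normalizing cancels $H_2$, which proves the claim.

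Let $\varphi_n(\omega)$ be the probability that $Q_n$ reaches $*$ from $\omega$. It is semi-algebraic in $n$, so it converges. Call $\omega$ \textit{quiet} if the limit is $0$. The states of a cluster have the same row in $Q_n$, so either all or none of them are quiet. At non-quiet states, $\varphi_n\ge1/C_1$. Hence the probability that $Q_n$ reaches $*$ or a non-quiet state from a quiet state $\omega$ is at most $C_1\varphi_n(\omega)=o(1)$. By Lemma \ref{lem:FW}, the following holds at the start of any move, conditionally on the past:
\begin{enumerate}[(A)]
\item if the state is not quiet, a jump occurs before the next mark with probability at least $1/C_1$;
\item if the state is quiet, then with probability $1-o(1)$ there is no jump and no non-quiet state before the next mark.
\end{enumerate}
Here the next mark is at infinity if there is none.

\Step{6}{All jumps occur early}
Let $m_0$ be the first stage with a quiet state, or $N+1$ if there is none up to $N$. After a mark at a stage $m<m_0$, the state is still in the same cluster, so (A) applies. The intervals from each such mark to the next mark are disjoint, and all but the last end by stage $N$. As the expected number of jumps up to $N$ is at most $C_1$, the expected number of marks before $m_0$ is also at most $C_1$. Each stage in a cluster is marked with conditional probability $(1+o(1))H_2/n$. Together with \eqref{eq:out}, this gives
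\begin{equation}\label{eq:m0}
\E\,m_0\le\Big(\frac{C_0}{H_1}+\frac{C_1}{H_2}+o(1)\Big)n .
\end{equation}
The expected number of marks up to stage $N$ is at most $H_2$. Apply (B) at $m_0$ and after each later mark, until its conclusion first fails. We obtain
\begin{equation}\label{eq:nojump}
\P(\text{some stage }m\text{ with }m_0\le m\le N\text{ is a jump})\le(H_2+1)\,o(1)=o(1).
\end{equation}

\Step{7}{The pathwise constant payoff property}
At a stage that is not a jump, $|\Delta_m|=o(n)$ uniformly. Let $m_1$ be the first jump from $m_0$ on, or $N$ if there is none up to $N$. By \eqref{eq:var} and \eqref{eq:nojump},
\[
\E\sum_{m=m_0}^{m_1}\xi_m^2\le C_0n+o(n)\,\E\sum_{m\le N}|\Delta_m|+C_0n^2\,o(1)=o(n^2).
\]
By \eqref{eq:drift} and Doob's inequality, $\max_{m_0\le l\le m_1}|\sum_{m=m_0}^l\xi_m|=o(n)$ in probability. In the absence of jumps, for $m_0\le l\le N$,
\[
\sum_{m=m_0}^l(g_m-\xi_m)=f_{m_0}(\omega_{m_0})-f_{l+1}(\omega_{l+1})=(l-m_0+1)\,v^*(\omega_{m_0})+o(n).
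\]
Hence $\sup_t|G_n(t)-tv^*(\omega_{m_0})|$ is at most $m_0/n+1-T$, plus a term that tends to $0$ in probability. By \eqref{eq:m0}, for every initial state,
\[
\limsup_{n\to\infty}\ \E\sup_t|G_n(t)-tG_n(1)|\le2\Big(1-T+\frac{C_0}{H_1}+\frac{C_1}{H_2}\Big).
\]
Given $k\ge1$, choose $T$, then $H_1$, then $H_2$, so that the right side is less than $1/k$. There is $n_k$ such that, for $n\ge n_k$, the corresponding strategies are $n^{-1/2}\ln^2n$-optimal and the expectation above is at most $1/k$. We may take $(n_k)$ increasing. Use the $k$-th parameters for $n_k\le n<n_{k+1}$, and optimal strategies for $n<n_1$. This profile proves the theorem.
\end{proof}

\section{Perspectives}\label{sec:persp}

A factor $\ln^2n$ separates Theorems \ref{thm:lower} and \ref{thm:upper}. By Remark \ref{rem:tight}, it is not needed in the games of Section \ref{sec:lower}. We do not know whether an error $O(n^{-1/2})$ suffices in every finite game.

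Theorem \ref{thm:lower} yields a dense set of martingale laws, and it would be interesting to identify those that a finite game can force exactly. Another question concerns memory. The strategies of Theorem \ref{thm:upper} store one real number besides the stage and the state, and Theorem \ref{thm:lower} shows that some memory is necessary. One may ask for the smallest error compatible with the pathwise property when the number of memory states is bounded.

\begin{thebibliography}{99}

\bibitem{BK76} T. Bewley and E. Kohlberg. The asymptotic theory of stochastic games. \textit{Mathematics of Operations Research}, 1:197--208, 1976.

\bibitem{BK76b} T. Bewley and E. Kohlberg. The asymptotic solution of a recursion equation occurring in stochastic games. \textit{Mathematics of Operations Research}, 1:321--336, 1976.

\bibitem{BF68} D. Blackwell and T. S. Ferguson. The Big Match. \textit{Annals of Mathematical Statistics}, 39:159--163, 1968.

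\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \textit{Real Algebraic Geometry}. Springer, 1998.

\bibitem{COZ} O. Catoni, M. Oliu-Barton and B. Ziliotto. Constant payoff in zero-sum stochastic games. arXiv:1811.04518.

\bibitem{FW} M. I. Freidlin and A. D. Wentzell. \textit{Random Perturbations of Dynamical Systems}. Springer, 1984.

\bibitem{MN81} J.-F. Mertens and A. Neyman. Stochastic games. \textit{International Journal of Game Theory}, 10:53--66, 1981.

\bibitem{MZ77} J.-F. Mertens and S. Zamir. The maximal variation of a bounded martingale. \textit{Israel Journal of Mathematics}, 27:252--276, 1977.

\bibitem{Mills} H. D. Mills. Marginal values of matrix games and linear programs. In \textit{Linear Inequalities and Related Systems}, pages 183--193. Princeton University Press, 1956.

\bibitem{OB20} M. Oliu-Barton. Constant payoff in absorbing games. arXiv:2003.02663.

\bibitem{Put} M. L. Puterman. \textit{Markov Decision Processes}. Wiley, 1994.

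\bibitem{RZ24} T. Ragel and B. Ziliotto. Constant payoff property in zero-sum stochastic games with a finite horizon. arXiv:2409.05683.

\bibitem{SH53} L. S. Shapley. Stochastic games. \textit{Proceedings of the National Academy of Sciences}, 39:1095--1100, 1953.

\bibitem{Solan03} E. Solan. Continuity of the value of competitive Markov decision processes. \textit{Journal of Theoretical Probability}, 16:831--845, 2003.

\bibitem{SVV10} S. Sorin, X. Venel and G. Vigeral. Asymptotic properties of optimal trajectories in dynamic programming. \textit{Sankhya A}, 72:237--245, 2010.

\bibitem{SV20} S. Sorin and G. Vigeral. Zero-sum stochastic games: limit optimal trajectories. arXiv:1812.08414.

\bibitem{VT89} O. J. Vrieze and F. Thuijsman. On equilibria in repeated games with absorbing states. \textit{International Journal of Game Theory}, 18:293--310, 1989.

\end{thebibliography}
\end{document}
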